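# Which Distribution Function Should Be Smoothed for Length Biased Data? A Finite Sample Comparison for Narrow Gamma Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density $f$ on $\mathbb R^+$ may be estimated from a length biased sample by smoothing Cox's estimator of its distribution function, or by smoothing the empirical distribution function and removing the length bias afterwards. Chaubey and Li [4] constructed both estimators with a multiplicative Gamma kernel, and conjectured from simulations that the first is better. This article asks whether any density, at any sample size, can make the second better. For the unperturbed estimators with a common nonrandom smoothing parameter $v$, we show that none can once $v$ is below an absolute constant, which we do not compute. The first estimator then has strictly smaller mean integrated squared error for every $n\ge1$ and every square integrable $f$ with finite mean. No smoothness or further moment condition is needed. We also show that the ordering can be reversed if $v$ is large, if the Gamma kernel is replaced by the inverse Gaussian one, or if the boundary perturbation of [4] is used.

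## 1 Introduction

In length biased sampling, a unit is recorded with probability proportional to its size. Thus we observe independent and identically distributed (i.i.d.) positive random variables $X_1,\dots,X_n$ with density

$$g(x)=\mu^{-1}xf(x),\qquad \mu=\int_0^\infty xf(x)\,dx<\infty, \tag{1.1}$$

and wish to estimate the density $f$, whose distribution function is denoted by $F$. The data have to be both smoothed and unweighted, and these operations may be performed in either order.

Bhattacharyya *et al.* [1] smooth the empirical distribution function $G_n$ and then divide by $x$. Jones [10] smooths the estimator $F_n$ of Cox [6], in which the length bias has already been removed. He preferred this order on the basis of asymptotic expansions and behaviour near the origin. Chaubey and Li [4] implemented both orders with the asymmetric kernels of Chaubey, Sen and Sen [3]. At the end of their simulation study they conjectured that, for a given smoothing technique, it is better to smooth $F_n$ than $G_n$.

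The risk comparisons that we know of in this model are asymptotic or numerical. Mnatsakanov and Ruymgaart [12] compare the asymptotic mean squared errors of a moment-density estimator and of Jones' estimator. Borrajo *et al.* [2] expand the risk of Jones' estimator under smoothness and negative moment conditions, and Kakizawa [11] gives asymptotic results for other asymmetric kernels. Such results concern a fixed smooth density as $n\to\infty$.

For direct data, exact comparisons are available. Watson and Leadbetter [14] expressed the mean integrated squared error (MISE) through Fourier transforms, and Cline [5] used this to characterize admissible kernels. That method relies on linearity. Cox's estimator is a ratio, and it can be badly biased when the sample is unlikely to reach the region where $f$ has most of its mass.

We ask here whether the conjectured ordering is nevertheless exact: does it hold for *every* density and *every* sample size? For the unperturbed Gamma kernel estimators of [4], with a smoothing parameter below an absolute constant, the answer is yes. Smoothing $G_n$ is then inadmissible. We know of no earlier finite sample domination between the two orders, for any kernel. The result depends on the shape of the kernel. It fails for the inverse Gaussian kernel, although the two kernels have the same normal limit.

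Section 2 describes the estimators and states the comparison. Section 3 gives the counterexamples and relates the results to the simulations in [4]. All proofs are in the appendix.

## 2 Preliminary Notions and Comparison of the Estimators

Cox's estimator $F_n$ puts the mass

$$w_i=\frac{X_i^{-1}}{\sum_{j=1}^nX_j^{-1}}$$

at $X_i$. Let $q_v$ be a density on $(0,\infty)$ with mean $1$ and variance $v^2$. Unless stated otherwise it is the Gamma density

$$q_v(t)=\frac{\alpha^\alpha}{\Gamma(\alpha)}\,t^{\alpha-1}e^{-\alpha t},\qquad \alpha=v^{-2}. \tag{2.1}$$

### 2.1 The Two Estimators

Smoothing $F_n$ gives

$$\tilde f_n(x)=\sum_{i=1}^nw_i\,\frac{X_i}{x^2}\,q_v\Big(\frac{X_i}{x}\Big). \tag{2.2}$$

Smoothing $G_n$, dividing by $x$ and normalizing gives

$$\hat f_n(x)=\sum_{i=1}^nw_i\,\frac{X_i^2}{x^3}\,q_v\Big(\frac{X_i}{x}\Big). \tag{2.3}$$

These are the estimators (2.17) and (2.27) of [4], and both are probability densities. Write $\|\cdot\|$ for the $L^2$ norm, and put

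$$\Delta_n=E\|\hat f_n-f\|^2-E\|\tilde f_n-f\|^2 .$$

Both risks are finite when $f$ is square integrable. Indeed, the squared norm of either estimator is at most a constant depending on $v$ times $\sum_iX_i^{-1}$, and $E(X_1^{-1})=1/\mu$.

### 2.2 Comparison of the Risks

**Theorem 2.1** *There is an absolute constant $v_0>0$ with the following property. If*

*A. $f$ is a square integrable density on $(0,\infty)$ with finite mean $\mu$;*

*B. $q_v$ is the Gamma density (2.1), with a nonrandom $v\in(0,v_0]$;*

*then, for every $n\ge1$,*

$$\Delta_n\ \ge\ \frac{v}{400}\,E\Big(\sum_{i=1}^n\frac{w_i^2}{X_i}\Big)\ \ge\ \frac{v}{400\,n\mu}\ >\ 0. \tag{2.4}$$

**Remark 1:** The constant $v_0$ depends on neither $n$ nor $f$. The density may be discontinuous, unbounded, positive at the origin, or concentrated on intervals much shorter than the smoothing window. The weights $1/X_i$ may have infinite variance. We have not computed $v_0$, and the value obtainable from our proof would be very small.

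The next theorem shows that the gain is at least of the order of the usual squared bias. Put $J(f)=\int_0^\infty x^2f'(x)^2dx$ if $f$ has a locally absolutely continuous version on $(0,\infty)$, and $J(f)=\infty$ otherwise. Under condition A we have $J(f)>0$.

**Theorem 2.2** *If $f$ is fixed and satisfies A, the kernel is (2.1), and $v=v_n\to0$ as $n\to\infty$, then*

$$\liminf_{n\to\infty}\,v_n^{-4}\Delta_n\ \ge\ \tfrac12J(f). \tag{2.5}$$

**Remark 2:** Whenever the MISE of $\tilde f_n$ is $O(v_n^4)$, the ratio of the two risks therefore stays bounded away from one. The constant in (2.5) agrees with the expansions in [4]. With $h=(xf)'$, the leading biases given there are $v^2xh'/2$ and $v^2(h+xh'/2)$. When boundary terms vanish, their squared norms differ by $v^4\|h\|^2/2=v^4J(f)/2$.

## 3 Limits of the Comparison

Neither part of condition B can be dropped. Chaubey and Li suggest the inverse Gaussian density as an alternative kernel. With mean $1$ and variance $v^2$ it is

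$$q_v(t)=(2\pi v^2t^3)^{-1/2}\exp\Big\{-\frac{(t-1)^2}{2v^2t}\Big\}. \tag{3.1}$$

**Theorem 3.1** *There are constants $v_1,v_2>0$ with the following property. If either*

*(a) $q_v$ is the Gamma density (2.1) and $v\ge v_1$, or*

*(b) $q_v$ is the inverse Gaussian density (3.1) and $v\le v_2$,*

*then for every $n\ge1$ there is a smooth density $f$ with compact support in $(0,\infty)$, depending on $n$ and $v$, for which $\Delta_n<0$.*

For densities with $f(0)>0$, the perturbed estimators $\tilde f_n^+(x)=\tilde f_n(x+\varepsilon)$ and $\hat f_n^+(x)=\hat f_n(x+\varepsilon)$ are proposed in [4]. These can be ordered the other way even for the exponential density.

**Theorem 3.2** *Let $f(x)=e^{-x}$ and $0<\varepsilon<1/2$, and let the kernel be (2.1). For each sufficiently small $v$, and all $n\ge n_0(\varepsilon,v)$,*

$$E\|\hat f_n^+-f\|^2<E\|\tilde f_n^+-f\|^2 .$$

**Remark 3:** The simulations in [4] use data-driven parameters, so our theorems do not apply to them directly, but the pattern is the same. For the three densities with $f(0)=0$ (their Tables 2, 5 and 6), smoothing $F_n$ gives the smaller MISE at every sample size. For the exponential density $\chi^2_2$ (their Table 1), the perturbed estimator based on $G_n$ has the smaller MISE for $n\ge200$.

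## 4 Appendix

In Sections 4.1–4.4 the kernel is (2.1) and $v$ is small. Unless stated otherwise, the constants $C$, $c_1$ and those implied by $O(\cdot)$ and $o(\cdot)$ are absolute. We write $\varphi$ for the standard normal density, $\check K(d)=K(-d)$, and $\mathcal FK(\tau)=\int e^{i\tau s}K(s)\,ds$.

### 4.1 An Exact Formula for the Risk Difference

We work on the logarithmic scale, as is natural for multiplicative kernels [see Geenens [9]]. The map $U\phi(s)=e^{s/2}\phi(e^s)$ is an isometry from $L^2(0,\infty)$ onto $L^2(\mathbb R)$. We have $U\tilde f_n=\kappa_0*\nu_n$ and $U\hat f_n=\kappa_1*\nu_n$, where

$$\nu_n=\sum_iw_iX_i^{-1/2}\delta_{\log X_i},\qquad \kappa_j(d)=\frac{\alpha^\alpha}{\Gamma(\alpha)}\exp\{-(\alpha+j+\tfrac12)d-\alpha e^{-d}\}.$$

The measure $\nu(ds)=Uf(s)\,ds$ is the image of $y^{-1/2}F(dy)$ under $s=\log y$. Define

$$N=\alpha(\kappa_1-\kappa_0),\quad M=N+\check N,\quad P=\alpha(\kappa_1*\check\kappa_1-\kappa_0*\check\kappa_0),\quad D=P-M.$$

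Expanding the squares gives

$$\alpha\Delta_n=E\Big\{\iint P(s-s')\,\nu_n(ds)\nu_n(ds')-2\iint N(s-s')\,\nu(ds)\nu_n(ds')\Big\}. \tag{4.1}$$

Put $\zeta=\frac12-i\tau$ and $u=|\zeta|^2/\alpha$. Then

$$m:=\mathcal F\kappa_0=\frac{\Gamma(\alpha+\zeta)}{\alpha^\zeta\,\Gamma(\alpha)},\qquad \mathcal FN=\zeta m,\qquad \mathcal FP=|m|^2(1+u). \tag{4.2}$$

In particular $P$ is positive definite, and $P=\kappa_0*\check\kappa_0+v^2N*\check N$.

We shall use the functions

$$c(x)=1-(1+x)e^{-x},\qquad \psi(x)=\frac{1-e^{-x}}{x}.$$

They satisfy

$$0\le xc'(x)=x^2e^{-x}\le2c(x),\qquad x\psi(x)=c(x)+xe^{-x},\qquad x\psi'(x)=-\frac{c(x)}x. \tag{4.3}$$

Let $H$ be a probability measure on $(0,\infty)$. In double integrals against $H(dx)H(dx')$ we write $d=\log(x'/x)$ and $z=d/v$. Put $I=\int c\,dH$ and $\Lambda=\int e^{-x}dH$. For an even kernel $K$ and a function $a\ge0$, put

$$K[a]=\iint K(d)\sqrt{xa(x)}\sqrt{x'a(x')}\,dH\,dH .$$

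Finally, let

$$Q(H,\lambda)=\lambda P[e^{-2x}]+P(0)I-2\iint N(d)\sqrt{xx'}\,\psi(x')\,dH\,dH. \tag{4.4}$$

The following lemma confines all dependence on $n$ to a positive mixing weight. It rests on the familiar representation of negative moments by Laplace transforms [see Cressie *et al.* [7]].

**Lemma 4.1** *Let $H_t$ be the law of $t/Y$, where $Y\sim F$, and let $I_t$ and $\Lambda_t$ be the corresponding values of $I$ and $\Lambda$. For $n\ge2$, put $L(t)=Ee^{-t/X_1}$, $\omega(t)=n\mu^{-1}L(t)^{n-1}$ and $\rho=-\omega'\ge0$. Then*

$$\alpha\Delta_n=\int_0^\infty Q(H_t,1/\Lambda_t)\,\rho(t)\,dt,\qquad E\sum_i\frac{w_i^2}{X_i}=\int_0^\infty I_t\,\rho(t)\,dt. \tag{4.5}$$

*For $n=1$, we have $\alpha\Delta_1=\mu^{-1}\lim_{t\to\infty}Q(H_t,\lambda_t)$ for any bounded $\lambda_t$.*

*Proof:* Since $L'=-\Lambda_t/\mu$, we have $\rho=n(n-1)\mu^{-2}L^{n-2}\Lambda_t$. Also $\omega(r)=\int_r^\infty\rho$. With $S=\sum_jX_j^{-1}$, use

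$$S^{-1}=\int_0^\infty e^{-rS}dr,\qquad S^{-2}=\int_0^\infty re^{-rS}dr .$$

Independence and (1.1) then give, for nonnegative $\phi$,

$$E\sum_iw_i\phi(X_i)=\iint\omega(r)e^{-r/y}\phi(y)\,dr\,F(dy)=\iint\rho(t)\,y(1-e^{-t/y})\,\phi(y)\,dt\,F(dy),$$

$$E\sum_iw_i^2\phi(X_i)=\iint\omega(r)\frac ry\,e^{-r/y}\phi(y)\,dr\,F(dy)=\iint\rho(t)\,y\,c(t/y)\,\phi(y)\,dt\,F(dy),$$

$$E\sum_{i\ne j}w_iw_j\phi(X_i,X_j)=\int\rho(t)\frac{t}{\Lambda_t}\iint e^{-t/y-t/y'}\phi(y,y')\,F(dy)F(dy')\,dt.$$

Substitute these in (4.1), with $x=t/y$ and $x'=t/y'$, to obtain (4.5). All terms converge absolutely. This is because $P(d)$ and $N(d)e^{-d/2}$ are bounded, $\int\rho=n/\mu$, and $E(\sum_iw_iX_i^{-1/2})^2\le n/\mu$.

For $n=1$, (4.1) reads

$$\mu\alpha\Delta_1=P(0)-2\iint N(d)e^{-d/2}F(dy)F(dy'),\qquad d=\log(y/y').$$

Since $\sqrt{xx'}\psi(x')=e^{-d/2}(1-e^{-x'})$, this is the stated limit by dominated convergence. ∎

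### 4.2 Three Inequalities

The first lemma says that $D$ is nonnegative on nonnegative measures. Its high frequencies are controlled by its low ones, an idea that goes back to Wiener [see Shapiro [13]].

**Lemma 4.2** *For all sufficiently large $\alpha$, and every finite nonnegative measure $\sigma$ on $\mathbb R$,*

$$\iint D(s-s')\,\sigma(ds)\sigma(ds')\ge0 .$$

*Moreover $\mathcal FD\ge-C\alpha^{-2}$, and $\alpha\mathcal FD\to\frac12|\zeta|^2$ uniformly on bounded sets as $\alpha\to\infty$.*

*Proof:* Expand $\log\Gamma(\alpha+\zeta)$ to third order in $\zeta$. The fourth derivative of $\log\Gamma$ is $O(\alpha^{-3})$ on the half plane with real part at least $\alpha$. Stirling's expansions of the first three derivatives at $\alpha$, together with $|\zeta|\ge\frac12$ and $\zeta(\zeta-1)=-|\zeta|^2$, give

$$\log m=\frac{\zeta(\zeta-1)}{2\alpha}-\frac{\zeta(\zeta-1)(2\zeta-1)}{12\alpha^2}+O\Big(\frac{|\zeta|^4}{\alpha^3}\Big)=-\frac u2-\frac{i\tau u}{6\alpha}+O\Big(\frac{u^2}{\alpha}\Big).$$

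Write $\log m=\log r-i\theta$. By (4.2),

$$\mathcal FD=r\{r(1+u)-\cos\theta+2\tau\sin\theta\}. \tag{4.6}$$

For bounded $\tau$ this equals $u/2+O(\alpha^{-2})$, which is the last assertion.

Suppose that $u\le\alpha^{1/5}$. Then, uniformly,

$$\theta=o(1),\qquad 2\tau\sin\theta=\frac{u^2}3+o(u+u^2),\qquad r(1+u)=e^{-u/2}(1+u)+o(u^2).$$

We also have

$$e^{-u/2}(1+u)-1+\frac{u^2}3\ \ge\ \frac{u+u^2}{18}.$$

For $u\le2$ this follows from $e^{-u/2}\ge1-u/2$, and for $u\ge2$ by dropping the first term. Hence $\mathcal FD\ge ru/20$ in this range. In particular $\mathcal FD\ge c_1/\alpha$ for $|\tau|\le1$.

For the remaining range, we use

$$|m(\tau)|^2=m(0)^2\prod_{l\ge0}\Big\{1+\frac{\tau^2}{(\alpha+\frac12+l)^2}\Big\}^{-1},\qquad m(0)=\int t^{1/2}q_v(t)\,dt\le1.$$

Keeping $\lfloor\alpha\rfloor$ factors and applying Bernoulli's inequality gives

$$|m|\le\Big(1+\frac{\tau^2}{4\alpha^2}\Big)^{-\lfloor\alpha\rfloor/2}\le C(1+u)^{-20}.$$

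So for $u>\alpha^{1/5}$ we have $|\mathcal FD|\le C\alpha^{1/2}(1+u)^{-19}\le C\alpha^{-2}(1+\tau^2)^{-1}$.

Combining the two ranges, for all $\tau$,

$$\mathcal FD(\tau)\ \ge\ \frac{c_1}{\alpha}(1-|\tau|)_+^2-\frac{C}{\alpha^2(1+\tau^2)} .$$

The right side is the Fourier transform of

$$\frac{2c_1}{\pi\alpha}\,\frac{d-\sin d}{d^3}-\frac{C}{2\alpha^2}\,e^{-|d|}.$$

This function is nonnegative for large $\alpha$, because $(d-\sin d)/d^3$ is bounded below by a positive multiple of $(1+d^2)^{-1}$. Parseval's formula completes the proof. ∎

The second lemma bounds an energy by adding a positive definite function to its kernel. This is the linear programming method of Delsarte [8] and Yudin [15].

**Lemma 4.3** *Let $k(z)=(3z^2-z^4/3)e^{-z^2/2}$. For every nonnegative measure $\sigma$ on $\mathbb R$ of total mass $p$,*

$$\iint k(s-s')\,\sigma(ds)\sigma(ds')\le1.013\,p^2 .$$

*Proof:* Let $Z$ be standard normal. The function

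$$k_1(z)=0.93\,e^{-0.08z^2}\cos(2.4z)=0.93\,E\cos\{z(2.4+0.4Z)\}$$

is positive definite. It therefore suffices to show that the even function $k+k_1$ is at most $1.013$.

For $z\ge2.4$ we have $k(z)\le k(2.4)<0.35$ and $|k_1(z)|<0.59$. On $[0,2.4]$, the values of $1000(k+k_1)$, rounded upwards, are as follows.

| $z$ | +0.0 | +0.1 | +0.2 | +0.3 | +0.4 |
|---|---|---|---|---|---|
| 0.0 | 930 | 933 | 940 | 950 | 962 |
| 0.5 | 974 | 984 | 991 | 993 | 991 |
| 1.0 | 985 | 976 | 966 | 957 | 951 |
| 1.5 | 947 | 948 | 952 | 957 | 962 |
| 2.0 | 962 | 955 | 937 | 905 | 858 |

Since $k(z)=E\{(2-Z^2-Z^4/3)\cos zZ\}$, we have $|k''|\le2+3+5=10$. Also $|k_1''|\le0.93(2.4^2+0.4^2)<6$. The error of linear interpolation is thus at most $16(0.1)^2/8=0.02$, and $k+k_1\le0.993+0.02$. ∎

The third lemma is the main step. It does not involve $n$.

**Lemma 4.4** *There is a $v_0>0$ such that the following holds for all $v\le v_0$ and every probability measure $H$ on $(0,\infty)$. With $\lambda=\min(1/\Lambda,e^6)$ and $b(x)=\min(\lambda e^{-2x},e^{-x})$,*

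$$Q(H,\lambda)\ \ge\ D[b]+\frac{I}{400\,v},\qquad D[b]\ge0. \tag{4.7}$$

*Proof:* That $D[b]\ge0$ follows from Lemma 4.2. Note that $1\le\lambda\le e^6$. Note also that any integrand which is $O(c(x))$ contributes $O(I)$ to a double integral, because $H$ has mass one.

*Step 1: Expansion of the kernels.* By Stirling's formula,

$$\kappa_0(d)=\frac{1+O(v^2)}{v\sqrt{2\pi}}\exp\Big\{-\frac d2-\alpha(e^{-d}-1+d)\Big\},\qquad N(d)=\alpha(e^{-d}-1)\kappa_0(d).$$

For $|z|\le v^{-1/4}$, use $\alpha(e^{-d}-1+d)=z^2/2-vz^3/6+O(v^2z^4)$. For larger $|z|$, use $e^{-d}-1+d\ge\frac13\min(d^2,|d|)$. We obtain $\kappa_0(vz)\le Cv^{-1}e^{-|z|}$ and, uniformly in $z$,

$$N(vz)=\Big\{-\frac z{v^2}+\frac1v\Big(z^2-\frac{z^4}6\Big)\Big\}\varphi(z)+O(e^{-|z|}). \tag{4.8}$$

Hence

$$M(vz)=\frac1v\Big(2z^2-\frac{z^4}3\Big)\varphi(z)+O(e^{-|z|}). \tag{4.9}$$

From $P=\kappa_0*\check\kappa_0+v^2N*\check N$ we get

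$$|P(vz)|\le\frac Cv\,e^{-|z|/2},\qquad vP(0)\to\int(1+z^2)\varphi(z)^2dz=\frac{3}{4\sqrt\pi}. \tag{4.10}$$

*Step 2: The first term of $Q$.* Put

$$K\{a\}=\iint K(d)\sqrt{xx'}\,a(x)\,dH\,dH,$$

which is linear in $a$. Let $a$ be any of the nonnegative functions $\lambda e^{-2x}$, $b$ and $b_1=\lambda e^{-2x}-b$. Each is Lipschitz with $|a'(x)|\le Ce^{-x}$ almost everywhere. With $x_*=\min(x,x')$, (4.3) gives

$$\sqrt{xx'}\,\big|\sqrt{a(x)a(x')}-a(x)\big|\le\sqrt{xx'}\,|a(x')-a(x)|\le C|d|e^{2|d|}x_*^2e^{-x_*}\le C|d|e^{2|d|}c(x).$$

By (4.9) and (4.10), it follows that $K[a]=K\{a\}+O(I)$ for $K=P$ and for $K=M$. Since $P[b_1]\ge0$,

$$\lambda P[e^{-2x}]=P[b]+P[b_1]+O(I)\ \ge\ D[b]+M\{b\}-CI. \tag{4.11}$$

*Step 3: The last term of $Q$.* Interchanging $x$ and $x'$ in one half of the integral gives

$$2\iint N(d)\sqrt{xx'}\,\psi(x')\,dH\,dH=M\{\psi\}+\iint N(d)\sqrt{xx'}\,\big(\psi(x')-\psi(x)\big)\,dH\,dH.$$

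By (4.3),

$$\psi(x')-\psi(x)=-\int_0^d\frac{c(xe^s)}{xe^s}\,ds,$$

and the logarithm of the integrand has $s$-derivative in $[-1,1]$. Therefore

$$\sqrt{xx'}\,\big(\psi(x')-\psi(x)\big)=-c(x)\,d+O\big(c(x)d^2e^{2|d|}\big).$$

By (4.8), the double integral containing this difference equals $v^{-1}\iint c(x)z^2\varphi(z)\,dH\,dH+O(I)$.

Next, (4.3) gives $x(\psi-b)(x)=c(x)(1+\eta(x))$, where

$$\eta(x)=\frac{x\,(1-\lambda e^{-x})_+}{e^x-1-x}\in[0,2].$$

Since $\sqrt{xx'}=xe^{d/2}$, (4.9) gives

$$M\{\psi-b\}=\frac1v\iint c(x)(1+\eta(x))\Big(2z^2-\frac{z^4}3\Big)\varphi(z)\,dH\,dH+O(I).$$

As $\eta\ge0$, we have

$$(1+\eta)\Big(2z^2-\frac{z^4}3\Big)+z^2\le\Big(1+\frac23\eta\Big)\Big(3z^2-\frac{z^4}3\Big).$$

Put $W=c\,(1+\frac23\eta)$. Collecting these estimates with (4.10) and (4.11),

$$\sqrt{2\pi}\,v\,\big(Q(H,\lambda)-D[b]\big)\ \ge\ \Big(\frac{3}{2\sqrt2}-o(1)\Big)I-\iint W(x)k(z)\,dH\,dH. \tag{4.12}$$

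*Step 4: Where $H$ has large mass, $\eta$ is small.* We claim that, if $0\le p\le H([x,\infty))$, then

$$p\,\big(1+\tfrac23\eta(x)\big)\le1.04. \tag{4.13}$$

If $\lambda=e^6$, then $\eta(x)=0$ for $x\le6$ and $\eta(x)<0.02$ for $x>6$, so the claim holds.

Otherwise $\lambda=1/\Lambda$, and $\Lambda\le1-p+pe^{-x}$. With $\delta=1-p$ and $B=e^x-1$, this gives $1-\lambda e^{-x}\le\delta B/(1+\delta B)$. The identity

$$\Big(\frac12+\frac x6+\frac{x^2}{24}\Big)\Big(2-\frac{2x}3+\frac{x^2}{12}\Big)=1+\frac{x^2(x-2)^2}{288}$$

shows that

$$\frac{xB}{B-x}=x+\frac{x^2}{B-x}\le2+\frac x3+\frac{x^2}{12}.$$

Thus $\frac23\eta(x)\le A\delta/(1+\delta B)$, where $A=\frac43+\frac29x+\frac1{18}x^2$. Consequently

$$p\,\big(1+\tfrac23\eta(x)\big)-1\le\frac{\delta(A-1)-\delta^2(A+B)}{1+\delta B}\le\frac{(A-1)^2}{4(A+B)}.$$

The right side is at most $1/25$, as is seen by comparing coefficients in

$$25(A-1)^2=\tfrac{25}9+\tfrac{100}{27}x+\tfrac{175}{81}x^2+\tfrac{50}{81}x^3+\tfrac{25}{324}x^4,$$

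$$4(A+B)\ge\tfrac{16}3+\tfrac{44}9x+\tfrac{20}9x^2+\tfrac23x^3+\tfrac16x^4 .$$

This proves (4.13).

*Step 5: Localization.* Cut the $\log x$ axis into intervals of length $\sqrt v$, with a uniformly distributed origin. The points $x$ and $x'$ are separated with probability at most $|d|/\sqrt v=\sqrt v\,|z|$. Now $|zk(z)|$ is bounded and $W\le\frac73c$. So for some choice of origin, separated pairs contribute $O(\sqrt v\,I)$ to the integral in (4.12). Fix such a choice.

Let $V$ be one of the corresponding intervals of the $x$ axis, with left end point $x_V$ and mass $p_V=H(V)$. The function

$$W(x)=c(x)+\tfrac23xe^{-x}(1-\lambda e^{-x})_+$$

is Lipschitz, with $|xW'(x)|\le Cc(x)$ almost everywhere. Hence $W(x)=W(x_V)+O(\sqrt v\,c(x_V))$ on $V$. By Lemma 4.3, (4.13) and the monotonicity of $c$,

$$\iint_{V\times V}W(x)k(z)\,dH\,dH\le1.013\,p_V^2W(x_V)+C\sqrt v\,p_Vc(x_V)\le\big(1.013\times1.04+C\sqrt v\big)\int_Vc\,dH .$$

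Sum over $V$. Since $1.013\times1.04<1.0536$ and $3/(2\sqrt2)>1.0606$, the right side of (4.12) is at least $(0.007-o(1))I$. As $0.007/\sqrt{2\pi}>1/400$, (4.7) follows. ∎

### 4.3 Proof of Theorem 2.1

*Proof:* Put $\lambda_t=\min(1/\Lambda_t,e^6)$. Since $P$ is positive definite, $Q(H_t,1/\Lambda_t)\ge Q(H_t,\lambda_t)$. For $n\ge2$, Lemmas 4.1 and 4.4 therefore give

$$\alpha\Delta_n\ge\frac1{400\,v}\int_0^\infty I_t\,\rho(t)\,dt=\frac1{400\,v}\,E\sum_i\frac{w_i^2}{X_i}.$$

For $n=1$ the same bound follows on letting $t\to\infty$, since $I_t\to1$ and $E(X_1^{-1})=1/\mu$. Multiplying by $v^2$ gives the first inequality in (2.4).

For the second, with $S=\sum_jX_j^{-1}$, we have $\sum_iw_i^2/X_i=S\sum_iw_i^3\ge S/n^2$ and $ES=n/\mu$. ∎

### 4.4 Proof of Theorem 2.2

*Proof:* Since $U(xf')=(Uf)'-\frac12Uf$, Plancherel's theorem gives

$$J(f)=\frac1{2\pi}\int|\zeta|^2\,|\mathcal FUf|^2d\tau,$$

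whether finite or infinite. In particular $J(f)\ge\|f\|^2/4>0$. Fix $0<\gamma<J(f)/2$, and choose $R$ such that

$$\frac1{4\pi}\int_{-R}^R|\zeta|^2\,|\mathcal FUf|^2d\tau>\gamma .$$

Let $b_t$ be the function $b$ of Lemma 4.4 for $H=H_t$, and put $f_t(y)=b_t(t/y)^{1/2}f(y)$. Then, with $H=H_t$,

$$D[b_t]=\frac t{2\pi}\int\mathcal FD\,|\mathcal FUf_t|^2d\tau .$$

Since $e^{-2x}\le b_t(x)\le1$, we have $\|f_t\|\le\|f\|$, and $\|f_t-f\|\to0$ as $t\to0$. By the last two assertions of Lemma 4.2, there is a $t_0\in(0,\mu)$ such that $\alpha D[b_t]\ge\gamma t$ for all $t\le t_0$ and all large $\alpha$. Lemmas 4.1 and 4.4 now give, for large $n$,

$$v_n^{-4}\Delta_n\ge\gamma\int_0^{t_0}t\rho(t)\,dt=\gamma\Big\{\int_0^{t_0}\omega(t)\,dt-t_0\,\omega(t_0)\Big\}.$$

Here $\omega(t_0)\to0$, because $L(t_0)<1$. Also $L(t)\ge1-t/\mu$, so that $\int_0^{t_0}\omega\ge1-(1-t_0/\mu)^n\to1$. Letting $\gamma\uparrow J(f)/2$ completes the proof. ∎

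### 4.5 Proof of Theorem 3.1

*Proof:* First let $n=1$. For either kernel, direct integration of (2.2) and (2.3) gives

$$\mu\Delta_1=A_v-2\iint j(y/x)\,F(dx)F(dy),$$

where

$$A_v=\int_0^\infty(t^2-1)\,t^2q_v(t)^2dt,\qquad j(t)=(t-1)\,t^2q_v(t).$$

The function $j$ is bounded and continuous, and $j(1)=0$. Let $F$ approach the law with mass $\frac12$ at each of the points $1$ and $t$, through smooth densities with compact support in $(0,\infty)$. We find that $\Delta_1<0$ for some such density $f_0$, provided that

$$A_v<\tfrac12\{j(t)+j(1/t)\}\quad\text{for some }t>0. \tag{4.14}$$

(a) Let $\alpha\to0$, so that $\alpha^\alpha/\Gamma(\alpha)\sim\alpha$. Then

$$A_v=\frac{\alpha^{2\alpha}}{\Gamma(\alpha)^2}\Big\{\frac{\Gamma(2\alpha+3)}{(2\alpha)^{2\alpha+3}}-\frac{\Gamma(2\alpha+1)}{(2\alpha)^{2\alpha+1}}\Big\}\sim\frac1{4\alpha}.$$

At $t=2/\alpha$, the right side of (4.14) is asymptotic to $2e^{-2}/\alpha$. Since $2e^{-2}>1/4$, (4.14) holds for all large $v$.

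(b) Let $v\to0$. The substitution $t=e^s$ gives

$$A_v=\frac1{\pi v^2}\int\sinh^2\!s\;e^{-2(\cosh s-1)/v^2}ds\sim\frac v{2\sqrt\pi}.$$

Since $q_v(1/t)=t^3q_v(t)$, we have $j(t)+j(1/t)=(t-1)^2(t+1)q_v(t)$. At $t=1+\sqrt2\,v$, the right side of (4.14) is therefore asymptotic to $\sqrt2\,v/(e\sqrt\pi)$. Since $\sqrt2/e>1/2$, (4.14) holds for all small $v$.

Now fix $v$, $f_0$ and an arbitrary $n$, and let constants depend on them. Let $\Delta_1^0<0$ be the value of $\Delta_1$ for $f_0$. Take

$$f(x)=(1-\epsilon)\,\epsilon^{-2}f_0(x/\epsilon^2)+\epsilon f_0(x),\qquad\epsilon\to0.$$

Under length biased sampling, an observation comes from the first component with probability $\epsilon(1+o(1))$. Let $T=\|\hat f_n-f\|^2-\|\tilde f_n-f\|^2$. The functions $t^2q_v(t)$ and $t^3q_v(t)$ are bounded, so both estimators are bounded by $C/\min_iX_i$. All three functions are densities, and it follows that $|T|\le C/\min_iX_i$.

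If no observation comes from the first component, then $T=O(1)$. Two or more come from it with probability $O(\epsilon^2)$, and then $T=O(\epsilon^{-2})$. These two cases contribute $O(1)$ to $ET$.

Exactly one comes from it with probability $n\epsilon(1+o(1))$. That observation equals $\epsilon^2X$, where $X$ has the length biased law of $f_0$, and its weight is $1-O(\epsilon^2)$. Apply the rescaling $\phi\mapsto\epsilon^2\phi(\epsilon^2\,\cdot)$, which multiplies squared norms by $\epsilon^2$. Then $f$ tends to $f_0$ in $L^2$. The two estimators tend in $L^2$, uniformly over such samples, to those based on the single observation $X$. The conditional mean of $\epsilon^2T$ therefore tends to $\Delta_1^0$.

Altogether $\epsilon\Delta_n\to n\Delta_1^0<0$. ∎

### 4.6 Proof of Theorem 3.2

*Proof:* Fix $v$ and $\varepsilon$. Almost surely, $F_n$ converges weakly to $F$. Both perturbed estimators are bounded by a nonrandom constant times $(x+\varepsilon)^{-1}$. By dominated convergence, the difference of the risks tends, as $n\to\infty$, to

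$$\Delta_\infty=\|h_1(\cdot+\varepsilon)-f\|^2-\|h_0(\cdot+\varepsilon)-f\|^2,$$

where

$$h_0(x)=\int tq_v(t)e^{-xt}dt=\Big(1+\frac x\alpha\Big)^{-\alpha-1},\qquad h_1(x)=\int t^2q_v(t)e^{-xt}dt=\Big(1+\frac1\alpha\Big)\Big(1+\frac x\alpha\Big)^{-\alpha-2}.$$

As $\alpha\to\infty$, we have $h_0\to f$, $h_1\to f$ and $\alpha(h_1-h_0)\to(1-x)e^{-x}$ in $L^2$. This follows by dominated convergence, since $h_0(x)\le(1+x/2)^{-2}$ for $\alpha\ge2$. Hence

$$\alpha\Delta_\infty\to2e^{-\varepsilon}(e^{-\varepsilon}-1)\int_0^\infty(1-\varepsilon-x)e^{-2x}dx=-\tfrac12e^{-\varepsilon}(1-e^{-\varepsilon})(1-2\varepsilon).$$

This limit is negative for $0<\varepsilon<1/2$. ∎
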